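# Worst-Case Complexity of Computing Nonparametric Survival Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case cost of computing the nonparametric maximum likelihood estimate (NPMLE) from interval-censored data, given as $s$ distinct intervals with binary-coded counts summing to $n$. We first construct data with $m$ support intervals, $s=O(m)$ and $n\le 2^{O(m)}$ on which the Lawson–Hanson algorithm, in exact arithmetic, needs $2^{\Omega(m)}$ steps for every constrained Newton iteration near the NPMLE. The same data show that Wolfe's nearest-point algorithm is exponential under its standard insertion rule. We then prove that maximizing the log-likelihood to within $\epsilon$ is equivalent to the dual of minimum-cost flow, up to factors polynomial in $\log(n/\epsilon)$. Known flow algorithms therefore solve every univariate instance in time $s^{1+o(1)}\log^{O(1)}(n/\epsilon)$. Finally, we show that high-accuracy computation for bivariate data, even with bounded counts, is as hard as high-accuracy linear programming with bounded variables.

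**Keywords:** Nonparametric maximum likelihood; interval censoring; constrained Newton method; non-negative least squares; Wolfe's algorithm; minimum-cost flow

## 1 Introduction

When subjects are examined only at follow-up visits, an event time is known only to lie in an interval. The standard estimate of the survival function is then the NPMLE of Turnbull (1976), which in general must be found iteratively. Available methods include the hybrid algorithm of Wellner and Zhan (1997), the support reduction algorithm (Groeneboom et al., 2008) and the constrained Newton method (CNM) of Wang (2007, 2008). Some methods can be implemented with a cost per iteration that is linear in the sample size (Yu, 2010; Anderson-Bergman, 2017), but this does not bound their total cost.

Wang and Taylor (2013) proposed a hierarchical version of the CNM, the HCNM, with the aim of being fast for every data set. Their discussion leaves three questions open. The first concerns the non-negative least squares (NNLS) algorithm of Lawson and Hanson (1974), on which both methods rest. Their complexity estimates assume its observed cost of $O(nm^2)$ for $n$ rows and $m$ columns, and they caution that the worst case may be higher. The second is whether any method has a nearly linear total cost for all data. The third is whether such speed can extend to bivariate data.

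Our answer to the first question is that NNLS, in exact arithmetic, can take exponentially many steps in $m$ (Theorem 1). The data have $O(m)$ distinct intervals with counts of $O(m)$ bits. The difficulty occurs throughout a neighbourhood of the NPMLE, where every mass is positive, so it is not removed by a good starting value or by dimension reduction.

This result has a consequence outside survival analysis. As used by the CNM, NNLS is the algorithm of Wolfe (1976) for the point of a polytope nearest the origin. De Loera et al. (2020) proved an exponential lower bound for the variant that inserts the shortest improving point, and left other insertion rules open. We obtain one for the standard rule, which inserts the point with the best directional derivative. For upper bounds on related methods in terms of condition measures, see Fujishige et al. (2023). Our construction builds on the bad network of Zadeh (1973), in a form close to that of Disser and Skutella (2019). The new task is to force a least squares algorithm, started at zero and with a strictly positive solution, onto the long path in that network, using only intervals.

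For the second question, we give reductions in both directions between approximate likelihood maximization for data with counts and the dual of minimum-cost flow (Theorems 2 and 3). The resulting almost linear time bound appears to be new for the NPMLE, but its speed comes from the flow algorithms of Chen et al. (2022) and van den Brand et al. (2023). Once the network structure is recognized, the convex-cost theorem of Chen et al. offers another route to such a bound. Our reduction needs only linear costs. It is related to piecewise linear scaling (Hochbaum and Shanthikumar, 1990; Ahuja et al., 2003) and to iterative refinement (Adil et al., 2019).

For the third question, we encode any system of linear equations with bounded variables in a bivariate sample of nearly the same size (Theorem 4). This type of hardness statement, and its preliminary reduction to short equations, follow work such as Průša and Werner (2019) and Ding et al. (2022).

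Section 2 sets out the problem and the tools. Section 3 proves the exponential lower bound, and Section 4 the equivalence with network flow. Section 5 treats bivariate data, and Section 6 discusses the limits of the results.

## 2 Estimation of a nonparametric survival function

### 2.1 The likelihood

Let $O_1,\dots,O_s$ be the distinct censoring intervals, with positive integer counts $n_1,\dots,n_s$ and total $n$. The NPMLE is supported on the $m\le s$ maximal intersection intervals, which we call *cells*. They are found by sorting the endpoints, whose comparisons we count at unit cost. Each $O_i$ contains a *run* of consecutive cells, and every cell is the last cell of some $O_i$. For a vector $\mathbf x$ indexed by cells, write $x(O)$ for its sum over the run $O$.

For a probability vector $\mathbf p$, let $f_i=p(O_i)$, let $F_j$ be the total mass up to and including cell $j$, and put
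$$
\ell(\mathbf p)=\sum_i n_i\log f_i,\qquad g_j(\mathbf p)=\sum_{i:\,j\in O_i}\frac{n_i}{f_i}.
$$
The NPMLE $\hat{\mathbf p}$ is characterized by $g_j(\hat{\mathbf p})\le n$ for all $j$. In particular $\hat f_i\ge n_i/n$. Since $\sum_jp_jg_j=n$, any $\mathbf p$ with a constant gradient is an NPMLE.

We call $\mathbf p$ *$\epsilon$-accurate* if $\ell(\mathbf p)\ge\ell(\hat{\mathbf p})-\epsilon$. The function $D(r)=r-1-\log r$ is non-negative, and
$$
D(r)\le\epsilon\le 1/16\quad\Longrightarrow\quad |r-1|\le2\sqrt\epsilon. \tag{1}
$$
Accuracy in likelihood controls both the survival curve and the usual stopping criterion.

**Lemma 1** *If $\mathbf p$ is $\epsilon$-accurate with $\epsilon\le1/16$, then $|F_j-\hat F_j|\le2\sqrt\epsilon$ and $g_j(\mathbf p)-n\le4n\sqrt\epsilon$ for all $j$. In particular, $\hat{\mathbf p}$ is unique.*

*Proof* Put $r_i=f_i/\hat f_i$. Then $\sum_in_ir_i=\sum_jp_jg_j(\hat{\mathbf p})\le n$, so $\sum_in_iD(r_i)\le\epsilon$. By (1), $|r_i-1|\le2\sqrt\epsilon$, which gives the gradient bound. Working leftwards from cell $j$, the cells up to $j$ can be partitioned into observed runs. Summing over these runs gives the bound on $F_j$. ∎

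To construct data sets, we shall factor each count as $n_i=u_it_i$, with a *weight* $u_i>0$ and a *target* $t_i>0$. For $\lambda>0$ and a finite measure $y$, define
$$
\Phi(y)=\int\Big(\sum_iu_i1_{O_i}-\lambda\Big)\,dy-\sum_in_iD\{y(O_i)/t_i\}. \tag{2}
$$
This equals $\sum_in_i\log\{y(O_i)/t_i\}+n-\lambda|y|$, where $|y|$ is the total mass. Among multiples of a probability distribution $\mathbf p$, it is largest at $n\mathbf p/\lambda$. With $\ell_0=\sum_in_i\log(\lambda t_i/n)$, we obtain
$$
\Phi(n\mathbf p/\lambda)=\ell(\mathbf p)-\ell_0,\qquad \sup\Phi=\ell(\hat{\mathbf p})-\ell_0. \tag{3}
$$
These identities also hold when the $O_i$ are rectangles.

### 2.2 The constrained Newton method

At the current estimate $\mathbf p$, let $\mathbf S$ be the $n\times m$ matrix in which the row $(1\{j\in O_i\}/f_i)_j$ appears $n_i$ times. The CNM solves
$$
\min_{\mathbf p'}\|\mathbf S\mathbf p'-\mathbf 2\|^2,\qquad \mathbf 1^\top\mathbf p'=1,\quad \mathbf p'\ge\mathbf 0, \tag{4}
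$$
and then performs a line search. It relies on the following algorithm, stated here for minimizing a strictly convex quadratic $q$ over $\mathbf x\ge\mathbf 0$.

**Algorithm 1 (NNLS)** Start with $\mathbf x=\mathbf 0$ and $B=\emptyset$.

- Step 1: compute $\mathbf w=-\nabla q(\mathbf x)$. If $w_j\le0$ for all $j\notin B$, stop. Otherwise insert into $B$ an index with the largest $w_j$.
- Step 2: let $\mathbf z$ minimize $q$ among all vectors supported on $B$. If $z_j>0$ for all $j\in B$, set $\mathbf x=\mathbf z$ and go to Step 1.
- Step 3: move $\mathbf x$ towards $\mathbf z$ until a coordinate falls to zero, remove the zero coordinates from $B$, and go to Step 2.

The algorithm terminates at the minimizer (Lawson and Hanson, 1974). We assume exact arithmetic and count insertions.

Following Dax (1990), the CNM applies Algorithm 1 to $\|\mathbf P\mathbf y\|^2+(\mathbf 1^\top\mathbf y-1)^2$, where $\mathbf P=\mathbf S-2\,\mathbf 1\mathbf 1^\top$, and then normalizes $\mathbf y$. All indices tie at the first insertion. As in the code of Lawson and Hanson, we take the first index. Later ties may be broken arbitrarily.

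**Lemma 2** *After the first insertion, the vectors $\mathbf p'=\mathbf y/\mathbf 1^\top\mathbf y$ follow Algorithm 1 for $Q(\mathbf p')=\|\mathbf P\mathbf p'\|^2$, with two changes. Step 2 imposes unit total mass, and $-w_j$ is the derivative of $Q$ in the direction $\mathbf e_j-\mathbf p'$.*

*Proof* For $\mathbf y=t\mathbf p'$ the objective is $t^2Q(\mathbf p')+(t-1)^2$. Its minimum over $t$ is $Q/(1+Q)<1$, attained at $t=1/(1+Q)>0$. Vectors with zero sum have objective at least 1, so the minimizers on $B$ correspond. At such a minimizer, the $j$th partial derivative is $2t(\mathbf e_j^\top\mathbf P^\top\mathbf P\mathbf p'-Q)$, which is $t$ times the stated directional derivative. Finally, normalization maps segments to segments and preserves signs. ∎

The procedure in Lemma 2 is Wolfe's algorithm for the columns of $\mathbf P$, with its standard insertion rule. On the unit-mass hyperplane, $Q$ is the objective in (4).

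### 2.3 A network formulation

Take a directed graph with nodes $0,\dots,V-1$ and $E$ arcs, with integers $c_e$ on the arcs and $d_v$ on the nodes. The *potential problem* is to find an integer maximizer of $\sum_vd_v\pi_v$ over
$$
\mathcal Q=\{\boldsymbol\pi:\ \pi_0=0,\quad \pi_v-\pi_u\le c_e\ \text{ for each arc } e=(u,v)\},
$$
which we assume nonempty and bounded. This is the linear programming dual of minimum-cost flow, and it includes the minimum cut problem. On $\mathcal Q$ we have $|\pi_v|\le\Delta:=1+\sum_e|c_e|$.

An *interval matrix* is one whose rows are indicators of runs. Such matrices are totally unimodular: all their minors are $0$ or $\pm1$.

**Lemma 3** *There are a $(2E+1)\times(V+2E)$ interval matrix $\mathbf A$ of full row rank, a positive integer vector $\mathbf b$, and an affine bijection from $\mathcal Q$ to $\{\mathbf x\ge\mathbf 0:\mathbf A\mathbf x=\mathbf b\}$ such that*

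*(a) $E$ coordinates of $\mathbf x$ are the slacks of the arc constraints, and the others are always positive;*

*(b) $\pi_v=x_1+\dots+x_v-5\Delta v$, and one row of $\mathbf A$ consists entirely of ones.*

*Proof* Place marks on a line in the following order. Node $v$ has a mark at $5\Delta v+\pi_v$. Arc number $e$, from $u$ to $v$, has two marks, at $5\Delta(V+e)+\pi_v$ and $5\Delta(V+e)+\pi_u+c_e$. A last mark lies at $5\Delta(V+E+1)$. Let $\mathbf x$ list the successive differences.

Each of the last $2E+1$ marks is at a fixed positive distance from a node mark. These conditions are the equations $\mathbf A\mathbf x=\mathbf b$, and every solution arises from a unique $\boldsymbol\pi$ with $\pi_0=0$. The rows are independent because their right ends differ. The difference between the two marks of an arc is its slack. When all slacks are non-negative, every other difference is at least $2\Delta$. ∎

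We also need a way to level a gradient. Given numbers $G_1,\dots,G_\mu$ on $\mu$ cells, add *end cells* $0$ and $\mu+1$ with $G_0=G_{\mu+1}=0$. Let $K$ be the smallest integer exceeding $\max_j|G_j|$. For $l=0,\dots,\mu$, give the prefix $\{0,\dots,l\}$ and the suffix $\{l+1,\dots,\mu+1\}$ the respective positive weights
$$
\alpha_l=K+G_{l+1},\qquad \beta_l=K+G_l. \tag{5}
$$
With $\lambda=\sum_l\alpha_l$, the total weight that these runs put on cell $j$ is
$$
\sum_{l\ge j}\alpha_l+\sum_{l<j}\beta_l=\lambda-G_j. \tag{6}
$$
Identify cell $j$ with the time interval $(j,j+1]$. If all prefixes and suffixes are observed, every cell is a maximal intersection interval.

## 3 The worst case of the constrained Newton method

### 3.1 A polytope with a long path

Fix $k\ge1$. Take potentials $L_0,\dots,L_k,R_0,\dots,R_k$, with $L_k=0$ as node $0$, and define $\mathcal Q$ by
$$
L_k\le\dots\le L_0\le R_0\le\dots\le R_k,\qquad R_0-L_0\le1,
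$$
$$
R_{i-1}-L_i\le2^{2i-1},\qquad R_i-L_{i-1}\le2^{2i}\qquad(1\le i\le k).
$$
Thus $V=2k+2$ and $E=4k+2$. Put
$$
\theta_i=R_i-L_i,\qquad \theta=\theta_k,\qquad \Psi=\sum_{i<k}2^i\theta_i.
$$
The origin is the unique minimizer of $\theta$ on $\mathcal Q$.

The arcs with $c_e=0$ form a path, and the other $c_e$ are distinct powers of two. No signed sum of the $c_e$ around a cycle can therefore vanish. It follows that the tight arcs at each vertex of $\mathcal Q$ form exactly a spanning tree, and that the vertex is integral.

An edge leaving a vertex increases one zero slack, at unit rate say, by shifting one of the two resulting subtrees. We denote rates along an edge by a dot. Every difference of potentials has rate $0$ or $\pm1$. Hence $\dot\Psi$ is an integer and $|\dot\Psi|<2^k$.

**Lemma 4** *Start at the origin. While $\theta$ is not maximal, follow an edge that has the largest $\dot\Psi$ among those with $\dot\theta=1$. This walk has at least $2^{k+1}-1$ edges.*

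*Proof* Put $U_0=1$ and $U_i=3\cdot2^{2i-1}$. Under the constraints involving only indices up to $i$, the range of $\theta_i$ is $[0,U_i]$, and given $\theta_i=t$ the range of $\theta_{i-1}$ is
$$
0\le\theta_{i-1}\le T_i(t):=\min(t,\ U_{i-1},\ U_i-t).
$$
This follows by induction. Indeed $U_{i-1}<2^{2i-1}$, and $t-\theta_{i-1}$ is the sum of two non-negative numbers whose only upper bounds are $2^{2i-1}-\theta_{i-1}$ and $2^{2i}-\theta_{i-1}$.

Let $\psi_i(t)$ be the maximum of $\sum_{l<i}2^l\theta_l$ given $\theta_i=t$. We claim that the successive slopes of $\psi_i$ are all the integers from $2^i-1$ down to $1-2^i$. This holds for $\psi_0=0$. If it holds for $i-1$, then $\psi_{i-1}(t)+2^{i-1}t$ is increasing, with slopes $2^i-1,\dots,1$. So $\psi_i$ is this function composed with $T_i$. Since $T_i$ rises, stays level and then falls, the claim follows.

Suppose the walk is at a vertex with $\Psi=\psi_k(\theta)$, as it is initially, and let $a$ be the right derivative of $\psi_k$ there. The vertex lies on the face of $\mathcal Q$ that maximizes $\Psi-a\theta$. This face contains points with larger $\theta$, so it has an edge at the vertex with $\dot\theta=1$ and $\dot\Psi=a$. No edge with $\dot\theta=1$ has $\dot\Psi>a$. The chosen edge therefore lies in this face, and projects into a single linear piece of the graph of $\psi_k$. There are $2^{k+1}-1$ pieces. ∎

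### 3.2 A least squares problem

Apply Lemma 3 to $\mathcal Q$ and call the resulting $10k+6$ cells the *core*. We surround the core with *sources*, which will act as nearly constant forces on the potentials.

A source is a pair of adjacent new cells, placed to the left or right of the core and attached to a node $v$. Its *inner* cell is the one nearer the core, and the other is its *outer* cell. Its run extends from its inner cell to the mark of $v$, and includes any pairs in between. With $M=2^{k+1}$, we use these sources, in any order on each side.

| Side | Node | Weight $W$ | Number |
|---|---|---|---|
| left | $L_i$, $0\le i<k$ | $2^i$ | one for each $i$ |
| right | $R_i$, $0\le i<k$ | $2^i$ | one for each $i$ |
| right | $R_k$ | $M$ | two |
| left | $R_k$ | $3M$ | two |

There are now $\mu=14k+14$ cells. The *hard* runs are the rows of $\mathbf A$ and the pairs; let $\mathbf H$ be their matrix. The *soft* runs are the source runs, with the weights above, and the single core cells, with weight $W=1$. Let $\bar W$ be the total soft weight, and let $\Gamma$ be the smallest power of two exceeding both $32\Delta\bar W$ and $\mathbf 1^\top\mathbf b$.

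Define $\mathbf x^*>\mathbf 0$ to equal $\Gamma$ on every source cell. On the core, let it represent the interior point of $\mathcal Q$ at which consecutive terms of $L_k,\dots,L_0,R_0,\dots,R_k$ differ by $1/2$. Consider
$$
q(\mathbf x)=\tfrac12\|\mathbf H(\mathbf x-\mathbf x^*)\|^2+\delta h(\mathbf x)+\rho(\mathbf x),
\qquad
h(\mathbf x)=\tfrac12\sum_{O\text{ soft}}W_O\{x(O)-x^*(O)\}^2. \tag{7}
$$
Here $\delta=2^{-C_0k}$ for a sufficiently large absolute integer $C_0$, and $\rho$ is any quadratic polynomial with coefficients at most $\delta^2$ in absolute value. In the next two proofs, $O(1)$, $O(\delta)$ and similar terms hide factors $2^{Ck}$, with $C$ independent of $k$ and $C_0$.

**Lemma 5** *Algorithm 1 makes at least $2^{k+1}-1$ insertions on (7), however ties are broken. All vectors $\mathbf x$ and $\mathbf z$ that it forms are $O(1)$.*

*Proof* The hard and soft runs together form an interval matrix of full column rank. Indeed, a vector in its kernel vanishes on the core and has zero sum on each pair, so it vanishes on each inner cell. Every nonzero singular value of a totally unimodular matrix with at most $\mu$ columns is at least $1/\mu$, because the inverses of its nonsingular submatrices have entries $0,\pm1$. In particular, $q$ is strictly convex.

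Among vectors supported on $B$, let $\mathbf x^B$ minimize the first term of (7) and, subject to that, minimize $h$. Split the space of these vectors into the kernel of $\mathbf H$ and its orthogonal complement. Divide by $\delta$ the stationarity equations for $q$ that belong to the kernel. The result is an $O(\delta)$ perturbation of the block triangular system defining $\mathbf x^B$, whose inverse is $O(1)$.

Hence $\mathbf x^B=O(1)$, and the minimizer of $q$ on $B$ is $\mathbf x^B+O(\delta)$. This proves the last assertion. At that minimizer,
$$
\mathbf w=\mathbf w^B+O(\delta),\qquad \mathbf w^B:=\mathbf H^\top\mathbf H(\mathbf x^*-\mathbf x^B), \tag{8}
$$
$$
\mathbf d^\top\mathbf w=-\delta\,\mathbf d^\top\nabla h(\mathbf x^B)+O(\delta^2)\qquad\text{if }\mathbf H\mathbf d=\mathbf 0,\ \mathbf d=O(1). \tag{9}
$$
We follow the algorithm through four stages.

*Stage 1: the inner cells enter.* The cells of an empty pair have $w^B_j=2\Gamma$. While the core is empty, its cells have $w_j^B<\Gamma$, and the cells of a filled pair have $w^B_j=0$. So empty pairs are served first.

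For an empty pair, apply (9) with $\mathbf d=\mathbf e_{\rm inner}-\mathbf e_{\rm outer}$. Only its own source run contributes, and that run is at least $\Gamma$ short of its total under $\mathbf x^*$. The inner cell is therefore preferred, and takes the value $2\Gamma+O(\delta)$. Nothing is removed, and the stage ends with $B$ equal to the set of inner cells.

*Stage 2: the core reaches a vertex.* Suppose that $B$ consists of all inner cells and some core cells, and that the columns of $\mathbf H_B$ are independent. The vector $\mathbf H\mathbf x^*$ is integral, and $\det(\mathbf H_B^\top\mathbf H_B)\le2^{O(k)}$ by the Cauchy–Binet formula. So every nonzero entry of $\mathbf x^B$ or $\mathbf w^B$ has absolute value at least $2^{-O(k)}$.

If the hard residual is nonzero, then
$$
\mathbf x^{*\top}\mathbf w^B=\|\mathbf H(\mathbf x^*-\mathbf x^B)\|^2>0.
$$
By (8), the algorithm inserts a cell with $w_j^B>0$. This is a core cell whose column is independent of those in $\mathbf H_B$. The inner cells remain at $2\Gamma+O(\delta)$ during any removals, so our supposition persists.

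As the algorithm is finite, it eventually returns to Step 1 with zero hard residual at $\mathbf x^B$. Then $\mathbf x^B\ge\mathbf 0$, since it is within $O(\delta)$ of a non-negative vector. Its core represents a vertex of $\mathcal Q$. Every vertex has exactly $2E+1$ positive core cells, so these are precisely the core cells in $B$.

*Moves from a vertex.* Call a source *released* if its outer cell is in $B$. Suppose that $B$ consists of the positive core cells of a vertex $\boldsymbol\pi$, all inner cells and some outer cells. At $\mathbf x^B$, a released source has zero residual on its run, and both its cells are within $2\Delta$ of $\Gamma$. An unreleased source at $v$ has residual
$$
x^B(O)-x^*(O)=\Gamma\pm(\pi_v-\pi_v^*),
$$
with the plus sign for a left source and the minus sign for a right source.

Call $w_j/(\delta\Gamma)$ the *score* of a cell $j\notin B$, and let $a$ be the number of unreleased sources of weight $3M$. Apply (9) to an edge direction or to $\mathbf e_{\rm outer}-\mathbf e_{\rm inner}$, recalling that $\mathbf w$ vanishes on $B$. With an error of at most $4\Delta\bar W/\Gamma+O(\delta)<1/4$, the scores are
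$$
\begin{cases}
W, & \text{for the outer cell of a source of weight } W,\\
\dot\Psi+(2-3a)M\dot\theta, & \text{for the core cell that opens an edge.}
\end{cases} \tag{10}
$$
This holds as long as only sources of weight $3M$ have been released.

Inserting an outer cell releases its source, leaves the vertex unchanged and causes no removal. Suppose instead that a core cell $j$ with score at least 2 is inserted. Then $\mathbf x^{B\cup\{j\}}$ lies on the line extending the corresponding edge, with the released pairs adjusting to keep their residuals zero.

Along this line, $h$ has initial slope at most $-\Gamma$ and curvature at most $\bar W$. Its minimum is thus at parameter value at least $32\Delta$, whereas the edge ends at a value at most $3\Delta$. At the end of the edge, exactly one coordinate in $B\cup\{j\}$ is zero and the others are at least 1. The $O(\delta)$ errors therefore do not affect which cell Step 3 removes. Step 2 then accepts the adjacent vertex.

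*Stage 3: the core moves to the origin.* Initially $a=2$. At any vertex other than the origin, some edge has $\dot\theta=-1$. Since $|\dot\Psi|<M/2$, such edges have a value above $7M/2$ in (10), and all other candidates have at most $3M$. The algorithm therefore decreases $\theta$ until it reaches the origin.

There all edges have $\dot\theta\ge0$, so their values in (10) are below $M/2$ while $a\ge1$. The next two insertions release the two sources of weight $3M$.

*Stage 4: the long path.* Now $a=0$. Edges with $\dot\theta=1$ have the value $2M+\dot\Psi>3M/2$ in (10), and all other candidates have at most $M$. As $\dot\Psi$ is an integer and the errors are below $1/4$, the algorithm follows a walk of the kind in Lemma 4. ∎

### 3.3 A data set

It remains to make (7) the Newton problem at an NPMLE.

**Theorem 1** *For every $k\ge1$ there is an interval-censored data set with $m=14k+16$ cells, $O(k)$ distinct intervals and $n\le2^{O(k)}$ with the following properties.*

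*(a) Every mass of $\hat{\mathbf p}$ is positive.*

*(b) For every $\mathbf p$ in a neighbourhood of $\hat{\mathbf p}$, solving (4) as in Section 2.2, in exact arithmetic, takes at least $2^{k+1}-1$ insertions.*

*Proof* Put $\omega_O=1$ for a hard run and $\omega_O=\delta W_O$ for a soft run. Apply (5) with
$$
G_j=\sum_{O\ni j}\omega_O\,x^*(O).
$$
Let $\eta=\delta^3$. Set $\hat p_0=1/2$ and $\hat p_j=\eta x_j^*$ for $1\le j\le\mu$, and give the remaining mass to cell $\mu+1$.

Give each hard or soft run, each prefix and each suffix the respective counts
$$
\omega_O\,x^*(O)^2,\qquad \alpha_l\hat F_l/\eta,\qquad \beta_l(1-\hat F_l)/\eta.
$$
These are positive dyadic rationals with $O(k)$ bits. Multiplication by a common power of two makes them integers, and we suppress this factor. By (6), $g_j(\hat{\mathbf p})=\lambda/\eta$ for every $j$. So $\hat{\mathbf p}$ is the NPMLE, proving (a).

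Take $\mathbf p=\hat{\mathbf p}$. Since the gradient is constant, the objective in (4) is $\|\mathbf S(\mathbf p'-\hat{\mathbf p})\|^2+n$ on the unit-mass hyperplane. Write $p'_j=\eta x_j$ for $1\le j\le\mu$. Up to an additive constant and a positive factor, the objective is
$$
q_0(\mathbf x)+\frac1{2\eta}\sum_{l=0}^{\mu}\kappa_l(F'_l-\hat F_l)^2,
\qquad
\kappa_l=\frac{\alpha_l}{\hat F_l}+\frac{\beta_l}{1-\hat F_l}=O(1), \tag{11}
$$
where $q_0$ is (7) with $\rho=0$.

We use Lemma 2. The algorithm begins at $\mathbf p'=\mathbf e_0$, where the rate of decrease of (11) towards $\mathbf e_j$ is
$$
\eta^{-1}\Big\{G_j+\sum_{l<j}\kappa_l(1-\hat F_l)\Big\}.
$$
Because $\kappa_\mu(1-\hat F_\mu)\ge K>\max_jG_j$, the second insertion is cell $\mu+1$. Both end cells then receive mass $1/2+O(\eta)$.

While both end cells are in $B$, we may eliminate their masses by minimization. We have
$$
F'_l-\hat F_l=p'_0-\tfrac12+\eta\sum_{1\le j\le l}(x_j-x_j^*).
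$$
The minimum over $p_0'$ of the second term in (11) is therefore a quadratic $\rho(\mathbf x)$ with coefficients $O(\eta)$, which are smaller than $\delta^2/2$. The minimizing end masses are affine in $\mathbf x$, and equal $1/2+O(\eta)$ when $\mathbf x=O(1)$. By Lemma 5 they are never removed, and the rest of the computation is Algorithm 1 on (7).

The quadratic in (4) depends continuously on $\mathbf p$. The strict inequality for the second insertion, the positivity of the end masses and the bound $\delta^2$ on the coefficients of $\rho$ all persist near $\hat{\mathbf p}$. Lemma 5 gives (b). ∎

The number of insertions is at least $n^c$ for an absolute $c>0$, and is not bounded by any polynomial in $m$. Since each insertion processes the $n$ rows, the cost of NNLS is not bounded by $n$ times any polynomial in $m$.

**Corollary 1** *The following hold in exact arithmetic.*

*(a) On the data of Theorem 1, start the CNM, with or without dimension reduction, at any estimate of finite log-likelihood. Unless an iterate equals $\hat{\mathbf p}$ exactly, every sufficiently small stopping tolerance leads to an NNLS call with $2^{\Omega(m)}$ insertions.*

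*(b) Let the HCNM use its default block size for large $m$, namely $10\log_2(m/100)$, rounded to the nearest integer. For infinitely many $m$ there are data with $n\le m^{O(1)}$ on which each iteration started near the NPMLE makes $\Omega(m^{12/7}/\log m)$ insertions.*

*(c) Wolfe's algorithm, started at the shortest vertex and using the standard insertion rule, makes at least $2^{k+1}-1$ insertions on some simplex in $\mathbb R^{O(k)}$ whose vertices have rational coordinates of $O(k)$ bits.*

*Proof* (a) The log-likelihood of the CNM iterates converges to its maximum (Wang, 2007, 2008). By Lemma 1 they enter the neighbourhood in Theorem 1. There all masses are positive, so no column is discarded.

(b) Put $m_k=14k+16$ and place $t=\lceil100\cdot2^{m_k/10}/m_k\rceil$ disjoint copies of the data side by side, so that $m=tm_k$. For large $k$ the bottom-layer blocks are exactly the copies. The NPMLE gives each copy mass $1/t$. At the NPMLE, each block problem is (4) for one copy, up to rescaling and an additive constant. The proof of Theorem 1 applies to each block, also at nearby estimates. Since $2^k$ is of order $m^{5/7}$, the bound follows.

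(c) Use the columns of $\mathbf P$ at $\hat{\mathbf p}$, which are affinely independent. Write each count as a sum of four squares. Its repeated rows can then be replaced by at most four rational rows without changing inner products.

At $\mathbf p'=\mathbf e_j$, expression (11) is at most $2^{Ck}/\eta$ for an end cell, with $C$ independent of $C_0$, and at least $1/(4\eta^2)$ for any other cell. So the shortest vertex belongs to an end cell. The proof of Theorem 1 applies from either end, since also $\kappa_0\hat F_0\ge K$. ∎

## 4 Complexity analysis: a network flow approach

### 4.1 An almost linear algorithm

We use the following result. A minimum-cost flow in a network with $E$ arcs and $\Lambda$-bit integer data can be computed in time $E^{1+o(1)}\Lambda^{O(1)}$, and so can shortest path distances with possibly negative lengths. This was proved by Chen et al. (2022), and made deterministic by van den Brand et al. (2023). Distances in the residual network of an optimal flow are optimal potentials, so the same bound holds for the potential problem.

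Each $f_i$ is a difference of two values of $F$, which makes the log-likelihood a sum of concave functions of potential differences. Fix $0<\epsilon\le1$ and $N=\lceil8n^2/\epsilon\rceil$. We work on the grid where $X_j=NF_j$ are integers with $0=X_0\le\dots\le X_m=N$. Let $\gamma$ be a power of two between $\epsilon/(64sN)$ and $\epsilon/(32sN)$.

**Algorithm 2** Start with $X_j=j$ for $j<m$. Repeat the following steps $\lceil\log_2(4n\epsilon^{-1}\log N)\rceil$ times.

- Step 1: for each $i$, put $y_i=Nf_i$. Take as knots $y_i$ and those of the points $y_i\pm2^l$, $l=0,1,\dots$, that lie in $[1,N]$. Let $\varphi_i$ be the piecewise linear interpolant of $n_i\log(y/y_i)$ at the knots.
- Step 2: replace the slopes of each $\varphi_i$ by a nonincreasing sequence of multiples of $\gamma$, changing each by at most $2\gamma$ and keeping the value zero at $y_i$.
- Step 3: move to a grid point that maximizes the sum of the rounded functions, with each argument $Nf_i'$ confined between its extreme knots.

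**Theorem 2** *Let $\Lambda=\log(2n/\epsilon)$. For every univariate interval-censored data set, Algorithm 2 returns an $\epsilon$-accurate estimate. It solves $O(\Lambda)$ potential problems, each with $O(s\Lambda)$ arcs and $O(\Lambda)$-bit data, and uses $s\Lambda^{O(1)}$ other operations. An $\epsilon$-accurate estimate can therefore be computed in time $s^{1+o(1)}\Lambda^{O(1)}$.*

*Proof* A concave piecewise linear function of $X_v-X_u$ is an affine function plus one term $a\min\{0,c-(X_v-X_u)\}$, with $a\ge0$, for each interior knot $c$. This term is the maximum of $a(Z-X_v)$ over a new potential $Z$ with $0\le Z\le X_v$ and $Z\le X_u+c$. After division by $\gamma$, Step 3 is thus a potential problem of the stated size. Its integer optimum is also optimal among real points.

Rounding $\hat F$ down to the grid changes each $\hat f_i$ by at most $1/N$. Since $\hat f_i\ge n_i/n$, this loses at most $2sn/N\le\epsilon/4$ in log-likelihood.

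Let $\mathbf X^*$ be a best grid point, with run totals $y_i^*$, and let $G$ be the current log-likelihood gap to it. If $y_i^*\ne y_i$, there is a knot at $y_i+t(y_i^*-y_i)$ for some $t\in[1/2,1]$. Concavity of $\varphi_i$ and then of the logarithm gives
$$
\varphi_i\Big(\frac{y_i+y_i^*}2\Big)\ \ge\ \frac1{2t}\,\varphi_i\{y_i+t(y_i^*-y_i)\}\ \ge\ \frac{n_i}2\log\frac{y_i^*}{y_i}.
$$
Hence $(\mathbf X+\mathbf X^*)/2$ is feasible for the real version of Step 3, and has $\sum_i\varphi_i\ge G/2$.

Rounding the slopes changes the objective by at most $2\gamma sN\le\epsilon/16$ at any point. Each interpolant lies below the function it interpolates. So the new gap is at most $G/2+\epsilon/8$. The initial gap is at most $n\log N$, and the final gap is therefore at most $\epsilon/2$. Adding the loss from the grid completes the proof. ∎

By Lemma 1, the same bound covers uniform approximation of the survival curve and the gradient stopping criterion.

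### 4.2 The converse

**Theorem 3** *From a potential problem with $E$ arcs and $\Lambda$-bit data, where $\Lambda\ge\log_2E$, one can construct a univariate data set with $O(E)$ distinct intervals and $O(\Lambda)$-bit counts, such that any 1-accurate estimate yields an optimal integer solution. The construction and the recovery take $E\Lambda^{O(1)}$ operations.*

*Proof* By Lemma 3, the problem is to maximize $\mathbf c^\top\mathbf x$ subject to $\mathbf A\mathbf x=\mathbf b$ and $\mathbf x\ge\mathbf 0$, for an integer vector $\mathbf c$ on $\mu=O(E)$ cells. Let $v^*$ be the optimal value. By total unimodularity there is an integer dual optimum $\mathbf z$ with $|z_i|\le\|\mathbf c\|_1$. Put $\boldsymbol\sigma=\mathbf A^\top\mathbf z-\mathbf c\ge\mathbf 0$ and
$$
\tau=\{8(\mu+1)\max_ib_i\}^{-2}.
$$

Give row $i$ of $\mathbf A$ weight $U$ and target $b_i$. Add prefixes and suffixes by (5) with $\mathbf G=U\mathbf A^\top\mathbf 1-\mathbf c$, all with target $T$. The integers $U$ and $T$ are chosen below. Let $\mathbf x$ be the masses of $y$ on cells $1,\dots,\mu$, and put $r_i=(\mathbf A\mathbf x)_i/b_i$. By (2) and (6),
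$$
\Phi(y)=\mathbf c^\top\mathbf x-U\sum_ib_iD(r_i)-J(y),
$$
where $J\ge0$ collects the $D$ terms of the prefixes and suffixes.

For an upper bound, note that
$$
\mathbf c^\top\mathbf x=v^*-\boldsymbol\sigma^\top\mathbf x+\sum_ib_iz_i(r_i-1).
$$
If $U\ge4|z_i|$, then
$$
\sup_{r>0}\Big\{z_i(r-1)-\frac U2D(r)\Big\}=\frac U2D\Big(1-\frac{2z_i}U\Big)\le\frac{2z_i^2}U.
$$
Using only the bound $|z_i|\le\|\mathbf c\|_1$, we can thus choose $U\ge2$ with $O(\Lambda)$ bits so that
$$
\Phi(y)\le v^*+\tau-\boldsymbol\sigma^\top\mathbf x-\sum_iD(r_i). \tag{12}
$$

For a lower bound, take an optimal $\mathbf x$ and put mass $T$ on each end cell. Since $D(1+u)\le u^2/2$ for $u\ge0$,
$$
J\le\frac{(\mathbf 1^\top\mathbf x)^2}{2T}\sum_l(\alpha_l+\beta_l).
$$
The total $\mathbf 1^\top\mathbf x$ is an entry of $\mathbf b$. So some $T$ with $O(\Lambda)$ bits gives $\sup\Phi\ge v^*-\tau$.

Multiply all counts by the integer $1/\tau$. A 1-accurate estimate for the new counts is $\tau$-accurate for the old ones. By (3) and (12), it supplies $\mathbf x\ge\mathbf 0$ with $\boldsymbol\sigma^\top\mathbf x+\sum_iD(r_i)\le3\tau$. By (1), each $|(\mathbf A\mathbf x)_i-b_i|$ is less than $1/\{2(\mu+1)\}$. So is each $x_j$ with $\sigma_j>0$.

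Shift the $\mu+1$ partial sums of $\mathbf x$, including the empty sum, by a common amount so that all are at least $1/\{2(\mu+1)\}$ from the integers. Such a shift is found by sorting their fractional parts. Round them down and take successive differences. The resulting integer vector is non-negative, satisfies $\mathbf A\mathbf x=\mathbf b$ exactly, and vanishes wherever $\sigma_j>0$. It is optimal by complementary slackness. ∎

Thus the factor $s^{o(1)}$ in Theorem 2 can be replaced by a power of $\log s$ if and only if the same improvement is possible for the potential problem.

## 5 The bivariate case

For bivariate data the $O_i$ are axis-parallel rectangles, and the likelihood is maximized over distributions in the plane. Rectangles can encode arbitrary linear equations, without large counts.

**Theorem 4** *Let $\mathbf C\boldsymbol\xi=\mathbf d$ be an integer system with no zero column, in which $(\mathbf C,\mathbf d)$ has $\nu$ nonzero entries and absolute row sums below $2^\Lambda$. In time nearly linear in $\nu\Lambda$, one can construct a bivariate sample with $n=O(\nu\Lambda)$ and all counts at most 8, and specify a number $\ell_0$, such that*

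*(a) if the system has a solution with $\|\boldsymbol\xi\|_\infty\le2$, the maximum log-likelihood is $\ell_0$;*

*(b) from any discrete distribution with log-likelihood at least $\ell_0-\epsilon$, where $\epsilon\le1/16$, one can read off $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le2$ and $\|\mathbf C\boldsymbol\xi-\mathbf d\|_\infty=O(2^\Lambda n^2\sqrt\epsilon)$.*

*Proof* We first shorten the equations, keeping all variables in $[-2,2]$. Introduce $\xi_0=1$ to carry the right-hand sides. Starting from $\xi_{j0}=\xi_j$, introduce $\xi_{jl}=2^{-l}\xi_j$ for $l\le\Lambda$ through the equations
$$
\xi_{jl}+\xi_{jl}-\xi_{j,l-1}=0.
$$
After division by $2^\Lambda$ and binary expansion, each original equation says that a signed sum of these variables is zero. Introduce a variable for each partial sum; these also lie in $[-2,2]$.

Call a variable or its negative a *literal*. We now have $O(\nu\Lambda)$ equations. Each sets a sum of three literals to zero, or a single literal to $0$ or $1$. Add the negation of every equation.

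Number the occurrences of literals $1,2,\dots$, equation by equation. Each variable occurs equally often with each sign, so its occurrences can be arranged in a cycle of alternating signs. Taking alternate links of these cycles gives two perfect matchings of the occurrences, which we call left and right.

The observations are line segments, with weights and targets as in (2). An equation with occurrences $i,\dots,i'$ gives the segment $\{0\}\times[i,i']$. Its weight is 1, and its target is twice its number of literals plus its right-hand side.

For each matched pair $i<j$, put $a=i$ in the right matching and $a=-i$ in the left. Take the five segments joining the successive points
$$
(0,i),\quad(a,i),\quad(a,i+\tfrac13),\quad(a,j-\tfrac13),\quad(a,j),\quad(0,j), \tag{13}
$$
with weights $1,2,1,2,1$ and target 4. If rectangles with interior are wanted, thickening every segment by $1/10$ leaves the intersection pattern unchanged.

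Call the points in (13) *junctions*. The total weight of the segments through a junction is 3. At every other point it is at most 2, because crossings involve only two segments of weight 1. Take $\lambda=3$ in (2), with $\ell_0$ as in (3). Then $\Phi\le0$, with equality exactly when $y$ is carried by the junctions and meets every target.

Given a solution, put at $(0,i)$ a mass of 2 plus the value of the $i$th literal. Along each path (13), alternate this mass with its complement to 4. All targets are met, which proves (a).

If $\Phi(y)\ge-\epsilon$, the mass off the junctions is at most $\epsilon$. By (1), every target is met to within $O(\sqrt\epsilon)$. Give occurrence $i$ the value $y\{(0,i)\}-2$. Matched occurrences then have opposite values up to $O(\sqrt\epsilon)$.

Define each variable from one positive occurrence, truncated to $[-2,2]$. Summing errors around the cycles shows that every short equation holds to within $O(n\sqrt\epsilon)$. Errors in the halving equations sum geometrically, and each original equation uses $O(n)$ partial sums. Multiplying back by $2^\Lambda$ proves (b). ∎

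Suppose that $\epsilon$-accurate bivariate estimates could always be found in time $n^{a}\log^{O(1)}(n/\epsilon)$ for some $a\ge1$. Then every feasible system as in Theorem 4 could be solved to residual $\epsilon$ in time $\nu^a\{\Lambda+\log(\nu/\epsilon)\}^{O(1)}$. Slack variables and bisection on the objective extend this to linear programs with bounded variables, with additive error in the constraints and the objective.

## 6 Concluding remarks

For univariate data with counts, approximating the NPMLE has the complexity of the dual minimum-cost flow problem and takes almost linear time. The least squares routine inside the CNM can nevertheless be exponential in the number of support intervals. This gives a further reason for the logarithmic block size of Wang and Taylor (2013). NNLS never revisits a set at Step 1, so such blocks keep the number of insertions per iteration polynomial in $m$, although by Corollary 1 not nearly linear. For bivariate data, an almost linear guarantee would give one for sparse linear programming with bounded variables.

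These are worst-case results, and they do not conflict with the good performance reported for the CNM and HCNM. Theorems 1 and 3 use heavily tied data. The bound in Theorem 1 is exponential in $m$ but only polynomial in $n$, and it concerns exact arithmetic. We have not implemented Algorithm 2, and the flow algorithms behind its time bound are not at present practical.

Two questions remain. One is whether univariate samples admit an algorithm with cost $n\log^{O(1)}(n/\epsilon)$, which Theorem 3 does not tie to network flow because it counts only distinct intervals. The other is whether the observed $O(nm^2)$ cost of NNLS can be proved under random inspection times.
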